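\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assmp}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{defin}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newcommand{\bd}{\operatorname{blockdiag}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gr}{\mathbb{G}_\rho}

\begin{document}
\title{The Least Number of Candidate Controllers for Cooperative Output Regulation of Unknown Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven solutions to the cooperative output regulation problem typically learn a Riccati matrix, and much effort has gone into reducing the number of unknowns. In this paper, we determine how much has to be learned at all. We consider stable linear followers with $m$ inputs and $p\le m$ outputs, which belong to a known compact set on which the usual nonresonance condition holds. We ask how many linear time-invariant control laws are needed, in the worst case over such sets, so that one of them always solves the problem. Suppose the exosystem has $k$ distinct pairs of nonzero imaginary eigenvalues and no others. For identical followers over a given digraph rooted at the leader, the answer is exactly $kp(m-p+1)+1$, whatever the order and the number of the followers. This number is attained by distributed internal model laws that use only relative outputs, and centralized full-information feedback cannot reduce it. We also find the exact number for nonidentical followers. When identical controllers must work from relative outputs alone on networks of every size, whose normalized follower adjacency matrix has spectral radius at most $\rho<1$, the number becomes $(\pi/(\pi-\arcsin\rho))^{kp}$ up to a polynomial factor. This exponential cost of cycles disappears if each follower also measures its own output.
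\end{abstract}

\section{Introduction}
The cooperative output regulation problem (CORP) asks a group of followers to track a leader and to reject disturbances, using only the information that a digraph makes available. The distributed internal model approach \cite{su2013} extends the classical robust regulator \cite{FW,huang2004} to this setting. It does not use the solution of the regulator equations, which makes it attractive when the followers are unknown.

The integral reinforcement learning methods of \cite{jiang2012,bian2016} have been combined with this approach in a series of papers. Reference \cite{gao2022} treated single-input single-output followers over acyclic digraphs. Reference \cite{lin2025} normalized the virtual tracking error and covered identical multi-input multi-output followers over digraphs with cycles. Reference \cite{hlin2026} went on to output feedback. Progress in this line is measured by how many unknowns must be learned. In the example of \cite{lin2025}, this number falls from $7675$ to $1275$. It is natural to ask where such reductions must end.

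The question can be posed without reference to any algorithm. A learning procedure ends by installing a linear time-invariant (LTI) control law. Its possible outcomes form a list of candidates, which must contain a solution for every admissible system. If the shortest such list has $M$ members, then $\log_2M$ bits about the system are necessary and sufficient.

Finite lists are familiar in switching adaptive control \cite{fu1986,anderson2000}, where they come from a compactness argument and depend in length on the uncertainty set. Covering numbers for near-optimal control were studied in \cite{preiss2021}. For stable plants, tuning regulators \cite{davison1976} need only the frequency response at the exosystem frequencies. In the scalar case, one suitable sign per frequency is enough \cite{marino2015}, which leaves exponentially many sign patterns. Such information can be replaced by adaptation \cite{miller1989,wang2020}, and finite unmixing sets of gains \cite{byrnes1984,martensson1991} serve this purpose in the multivariable case. To our knowledge, the least length of a list of regulators has not been determined, even for a single plant.

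In this paper, we study this length for stable, or locally prestabilized, followers in an arbitrary known compact set on which the nonresonance condition holds. The exosystem has its eigenvalues on the imaginary axis, with $k$ distinct positive frequencies. All counts are worst cases over the compact set. There are three main results.

First, suppose the exosystem has no zero eigenvalue. Identical followers over a given digraph rooted at the leader then need exactly $kp(m-p+1)+1$ candidates. For square followers, this is $kp+1$, which is linear in the number of frequencies. For $N$ nonidentical followers, the corresponding number is $Nkp(m-p+1)+1$. The lower bounds are topological and hold for controllers of any order.

Second, suppose identical followers use one common controller, driven by the normalized virtual error, on networks of unknown size. Suppose also that the digraph is known only through a bound $\rho<1$ on the spectral radius of its normalized follower adjacency matrix. Then each pair of an output and a positive frequency costs $\log_2(\pi/(\pi-\arcsin\rho))$ bits, and a zero eigenvalue costs one bit per output, up to a logarithmic remainder. The first cost vanishes exactly for acyclic networks.

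Third, in the absence of a zero eigenvalue, this cost is removed by letting each follower measure its own output. Each follower then chooses on its own among $kp(m-p+1)+1$ candidates, and the followers need not be identical.

Unlike \cite{gao2022,lin2025,hlin2026}, we do not seek an optimal gain. The order and the speed of our candidates depend on the uncertainty set, and the lower bounds concern LTI laws only.

The rest of the paper proceeds as follows. Section \ref{sec2} formulates the problem and develops a design tool. Section \ref{sec3} gives the exact counts. Section \ref{sec4} treats networks of unknown size. Section \ref{sec5} shows how to select a candidate from data, and Section \ref{sec6} concludes.

\textbf{Notation} $\Cp$ is the closed right half plane, and $\mathbf{i}$ is the imaginary unit. $|\cdot|$ is the Euclidean or the induced norm. For a matrix $A$, $\sigma(A)$ is its spectrum, $A^*$ its conjugate transpose, and $A_{IJ}$ its submatrix with rows $I$ and columns $J$. We write $[l]=\{1,\dots,l\}$. A rational matrix is called stable if it is proper and has no pole in $\Cp$. $U(p)$ is the unitary group.

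\section{Preliminary}\label{sec2}
Consider the followers and the leader
\begin{align}\label{plant}
\begin{split}
\dot x_i&=A_ix_i+B_iu_i+E_iv,\quad y_i=C_ix_i,\quad i\in[N],\\
\dot v&=Sv,\quad y_0=-Fv,
\end{split}
\end{align}
where $x_i\in\mathbb{R}^n$, $u_i\in\mathbb{R}^m$, $y_i\in\mathbb{R}^p$ and $m\ge p$. The tracking errors are $e_i=y_i-y_0$, and $P_i(s)=C_i(sI-A_i)^{-1}B_i$. The followers are called identical if $(A_i,B_i,C_i)$ does not depend on $i$. The matrices $E_i$ may always differ.

The digraph has nodes $0,\dots,N$ and weights $a_{ij}\ge0$, with $a_{ii}=0$ and $a_{ij}>0$ when $i$ receives information from $j$. We make the following assumptions.

\begin{assmp}\label{a1}
Each $A_i$ is Hurwitz.
\end{assmp}
\begin{assmp}\label{a2}
The minimal polynomial $\alpha$ of $S$ is known, and its roots lie on the imaginary axis.
\end{assmp}
\begin{assmp}\label{a3}
$P_i(\lambda)$ has rank $p$ for all $\lambda\in\sigma(S)$.
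\end{assmp}
\begin{assmp}\label{a4}
Every node is reachable from node $0$.
\end{assmp}

Under Assumption \ref{a1}, Assumption \ref{a3} is the usual nonresonance condition. Let $\Lambda_+$ be the set of eigenvalues of $S$ with positive imaginary part, and let $k$ be its cardinality. Put $k_0=1$ if $0\in\sigma(S)$, and $k_0=0$ otherwise. Then $S$ has $\kappa=2k+k_0$ distinct eigenvalues. Jordan blocks are allowed.

Following \cite{lin2025}, we use the normalized virtual error
\begin{align}\label{ehat}
\hat e_i=\sum_{j=0}^Nw_{ij}(y_i-y_j),\qquad w_{ij}=\frac{a_{ij}}{\sum_{l=0}^Na_{il}}.
\end{align}
Let $W=[w_{ij}]_{i,j=1}^N$ and $L=I-W$. In stacked form, $\hat e=(L\otimes I_p)e$. By Assumption \ref{a4}, the spectral radius of $W$ is less than $1$.

For $0\le\rho<1$, let $\Gr$ be the class of digraphs of all sizes that satisfy Assumption \ref{a4} and for which this radius is at most $\rho$. The class $\mathbb{G}_0$ consists of the acyclic ones. By the Perron--Frobenius theorem, knowing $\rho$ amounts to knowing the lower bound on the real parts of $\sigma(L)$ that is used in \cite{lin2025}.

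\begin{defin}
An \emph{uncertainty set} is a compact set $\Pc$ of real triples $(A,B,C)$ of a common order that satisfy Assumptions \ref{a1} and \ref{a3}. A finite-dimensional proper LTI control law \emph{regulates} \eqref{plant} if the closed-loop matrix is Hurwitz and $e(t)\to0$ for all $E_i$, $F$ and initial states.
\end{defin}

\begin{problem}\label{p1}
Find the least $M$ such that, for every uncertainty set $\Pc$, there are $M$ control laws, called candidates, with the following property. Every admissible system whose followers belong to $\Pc$ is regulated by at least one candidate.
\end{problem}

Each theorem below specifies the admissible systems and the available measurements. The candidates may depend on $\Pc$.

Our candidates have the form
\begin{align}\label{law}
u_i=-V_i(s)\eta_i,\qquad \eta_i=d(s)^{-1}\hat e_i .
\end{align}
Here $V_i$ is a real, stable $m\times p$ matrix with $V_i(\infty)=0$. The function $d$ is real, stable and scalar, with $d(\infty)=1$, and its zeros in $\Cp$ are those of $\alpha$, with the same multiplicities. We realize $V_i$ minimally, and $d^{-1}I_p$ by $p$ copies of a minimal realization of $d^{-1}$. Thus \eqref{law} consists of a minimal $p$-copy internal model and stable filters.

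\begin{lem}\label{lem1}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, the law \eqref{law} regulates \eqref{plant} if
\begin{align}\label{char}
d(s)I+(L\otimes I_p)\bd_i\big(P_i(s)V_i(s)\big)
\end{align}
is nonsingular for all $s\in\Cp$.
\end{lem}
\begin{proof}
Write $d=d_1/d_2$ with monic coprime polynomials. Then $d_2$ is Hurwitz and $\alpha$ divides $d_1$. The closed-loop characteristic polynomial is the product of the determinant of \eqref{char}, of $d_2^{Np}$, and of the characteristic polynomials of the followers and the filters $V_i$. Hence it is Hurwitz.

Every solution therefore tends to one that is a linear function of $v$, and the latter is annihilated by $\alpha(\frac{d}{dt})$. Along it, $d_2(\frac{d}{dt})\hat e_i=d_1(\frac{d}{dt})\eta_i=0$. Since $d_2$ and $\alpha$ are coprime, $\hat e=0$ along it. As $L$ is nonsingular, $e=0$ as well.
\end{proof}

A \emph{gain path} is a family $K=(K_\lambda)_{\lambda\in\sigma(S)}$ of continuous maps $K_\lambda:[0,1]\to\mathbb{C}^{m\times p}$ with $K_\lambda(1)=0$ and $K_{\bar\lambda}=\overline{K_\lambda}$. The next lemma turns a gain path into a controller. The idea of confining a transfer function to a thin region of the plane goes back to the gain margin problem \cite{tannenbaum1980}.

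\begin{lem}\label{lem2}
Let $\Pc$ be a finite union of uncertainty sets, let $K^1,\dots,K^N$ be gain paths, and let $\gamma>0$. There are $d$ and $V_1,\dots,V_N$ as in \eqref{law} with the following property. For each $s\in\Cp$, there are $\lambda\in\sigma(S)$ and $t\in[0,1]$ such that
\begin{align}\label{approx}
|d(s)-t|\le\gamma,\qquad |P(s)V_i(s)-P(\lambda)K^i_\lambda(t)|\le\gamma
\end{align}
for all $i$ and all transfer matrices $P$ of $\Pc$. Equal paths give equal $V_i$.
\end{lem}
\begin{proof}
Bernstein approximation preserves end values and conjugation, so we may assume that the paths are polynomial. Put
\[
\tau(s)=\frac1h\sum_{l=1}^h\frac{s}{s+2^l}.
\]
For $s\in\Cp$, each summand lies in the disc with diameter $[0,1]$, and it has positive real part unless $s=0$. The imaginary part of the $l$th summand is at most $\min(|s|/2^l,2^l/|s|)$ in modulus, and these bounds sum to at most $4$. Hence $\tau(s)$ is within $4/h$ of $[0,1]$. Moreover, $\tau(\infty)=1$, and the only zero of $\tau$ in $\Cp$ is a simple zero at $0$.

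Let $n_\lambda$ be the multiplicity of $\lambda$ in $\alpha$. Define
\begin{gather*}
t_\lambda(s)=\tau\big((s-\lambda)/\varepsilon\big)^{n_\lambda},\\
d=\prod_{\lambda\in\sigma(S)}t_\lambda,\qquad V_i=\sum_{\lambda\in\sigma(S)}K^i_\lambda(t_\lambda).
\end{gather*}
These functions are real and stable, and they have the form required in \eqref{law}.

On $\Cp$, $t_\lambda$ is within $O(1/h)$ of $[0,1]$, uniformly in $\varepsilon$. Fix $h$ large and let $\varepsilon\to0$. Then $t_\lambda\to1$ and $K_\lambda^i(t_\lambda)\to0$ uniformly on $|s-\lambda|\ge\sqrt\varepsilon$. The matrices $P$ are uniformly bounded and equicontinuous on $\Cp$.

If $|s-\lambda|<\sqrt\varepsilon$ for some $\lambda$, then \eqref{approx} holds with this $\lambda$ and with the point $t\in[0,1]$ nearest to $t_\lambda(s)$. Otherwise it holds with $t=1$.
\end{proof}

For the lower bounds, we need followers with prescribed frequency responses. Given matrices $G_\lambda$ with $G_{\bar\lambda}=\overline{G_\lambda}$, let
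\begin{align}\label{interp}
Q(s)=\sum_{\lambda\in\sigma(S)}G_\lambda\Big(\frac{\lambda+1}{s+1}\Big)^{\kappa}\prod_{\lambda'\in\sigma(S)\setminus\{\lambda\}}\frac{s-\lambda'}{\lambda-\lambda'}.
\end{align}
Then $Q$ is real, stable and strictly proper, and $Q(\lambda)=G_\lambda$. Its controllable companion realization $(A',B',C')$ has a fixed pair $(A',B')$, and $C'$ is linear in the $G_\lambda$.

\section{The Exact Number of Candidates}\label{sec3}
Throughout this section, $k_0=0$ and
\[
n_*=kp(m-p+1).
\]
The star digraph is the one in which each follower has the leader as its only neighbor.

\begin{thm}\label{thm1}
Let Assumption \ref{a2} hold, with $0\notin\sigma(S)$.
\begin{enumerate}
\item[(a)] Fix a digraph satisfying Assumption \ref{a4}. For every uncertainty set, $n_*+1$ candidates of the form \eqref{law} suffice for identical followers. For some uncertainty set, no $n_*$ candidates suffice, even if they are centralized and use all $x_i$, all $y_i$, $y_0$ and $v$.
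\item[(b)] Fix $N$ and $\rho<1$. For every uncertainty set, $Nn_*+1$ candidates of the form \eqref{law}, each with $V_1=\dots=V_N$, suffice for all choices of $N$ possibly nonidentical followers and all digraphs of that size in $\Gr$. For some uncertainty set, no $Nn_*$ candidates suffice on the star digraph, even if follower $i$ has its own controller that uses $x_i$, $y_i$, $y_0$ and $v$.
\end{enumerate}
\end{thm}

\subsection{Construction of the Candidates}
The following lemma rests on the fact that a polynomial of degree less than $M$ cannot have a root in each of $M$ disjoint sectors. For $m=p$, it is related to the covering of $U(p)$ by $p+1$ sets, each of which omits one eigenvalue \cite{singhof1975}. For $m>p$, we use the osculating planes of the rational normal curve.

\begin{lem}\label{lem3}
Let $\mathcal{N}$ be a compact set of tuples $(L,(G_{i\lambda}))$, where $L$ is a nonsingular $N\times N$ matrix and $G_{i\lambda}\in\mathbb{C}^{p\times m}$ has rank $p$ for $i\in[N]$ and $\lambda\in\Lambda_+$. There are $Nn_*+1$ gain paths such that, for each tuple, one of them makes
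\begin{align}\label{gam}
tI+(L\otimes I_p)\bd_i\big(G_{i\lambda}K_\lambda(t)\big)
\end{align}
nonsingular for all $\lambda\in\Lambda_+$ and $t\in[0,1]$.
\end{lem}
\begin{proof}
Identify $\mathbb{C}^m$ with the polynomials in $x$ of degree less than $m$. Let $J(z)$ be the $m\times p$ matrix with columns $x^l(x-z)^{m-p}$, $l=0,\dots,p-1$. Its entries have degree at most $m-p$ in $z$.

Let $G$ have rank $p$. If $m>p$, then $GJ(z)$ is singular exactly when $\ker G$ contains a nonzero polynomial that vanishes to order at least $m-p$ at $z$. This happens exactly when the Wronskian of a basis of $\ker G$ vanishes at $z$. The Wronskian of linearly independent polynomials is not identically zero, so $\det GJ(z)\not\equiv0$. If $m=p$, this is clear because $J=I$.

Put $M=Nn_*+1$ and
\[
f(z,t)=\prod_{\lambda\in\Lambda_+}\det\Big(tI+z(L\otimes I_p)\bd_i\big(G_{i\lambda}J(z)\big)\Big).
\]
Then $f$ has degree at most $M-1$ in $z$. Also, $f(\cdot,0)\not\equiv0$, and $f(0,t)\ne0$ for $t>0$.

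For $j\in[M]$, let $z_j=e^{2\pi\mathbf{i}j/M}$ and
\[
\mathcal{S}_j=\{z\neq0:|\arg(z/z_j)|<\pi/M\}.
\]
These sectors are disjoint. Hence, for each tuple and each $\varepsilon>0$, some $\mathcal{S}_j$ contains no zero of $f(\cdot,\varepsilon)$.

We claim that there is an $\varepsilon\in(0,1)$ such that, for every tuple and every such $j$, $f(z_j,t)\ne0$ for all $t\in[0,\varepsilon]$. Otherwise, take counterexamples with $\varepsilon\to0$, a fixed $j$ and convergent tuples. For the limit tuple, $f(z_j,0)=0$. However, $f(\cdot,0)\not\equiv0$ is a locally uniform limit of polynomials without zeros in $\mathcal{S}_j$. By Hurwitz's theorem, it has no zero there, a contradiction.

With this $\varepsilon$, define the $j$th path, for all $\lambda\in\Lambda_+$, by
\[
K_\lambda(t)=\begin{cases}z_jJ(z_j),&0\le t\le\varepsilon,\\[2pt]
\dfrac t\varepsilon\,zJ(z)\ \text{ with } z=\dfrac{1-t}{1-\varepsilon}z_j,&\varepsilon\le t\le1.\end{cases}
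\]
The product over $\Lambda_+$ of the determinants of \eqref{gam} equals $f(z_j,t)$ on the first interval. On the second, it is a positive multiple of $f(z,\varepsilon)$, with $z\in\mathcal{S}_j\cup\{0\}$. Both are nonzero for the index $j$ found above.
\end{proof}

We also need a theorem of Friedland \cite{friedland1975}. If all principal minors of a complex square matrix $L$ are nonzero, then any prescribed spectrum is the spectrum of $L\diag(\delta_i)$ for some complex numbers $\delta_i$.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm1}]
(b) The admissible matrices $L$ form a compact set. Apply Lemma \ref{lem3} with $G_{i\lambda}=P_i(\lambda)$. Define the $j$th \emph{margin} of a tuple as the minimum, over $\lambda$ and $t$, of the smallest singular value of \eqref{gam} for the $j$th path. The largest margin is continuous and positive on a compact set, so it is at least some $c>0$.

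Apply Lemma \ref{lem2} to the $j$th path, with $\gamma(1+|L|)<c/2$ for all admissible $L$. At each $s\in\Cp$, the matrix \eqref{char} then differs by less than $c/2$ from a matrix \eqref{gam} or its conjugate. By Lemma \ref{lem1}, the resulting law regulates every system whose $j$th margin is at least $c/2$.

(a) Apply Lemma \ref{lem3} with $N=1$ and $L=1$, and define the margins and $c$ as above. The sets $\Pc_j$ of triples whose $j$th margin is at least $c/2$ are compact, and they cover $\Pc$.

Each principal submatrix of $W$ has spectral radius less than $1$, so the principal minors of the actual matrix $L$ are nonzero. Choose $\delta_i$ such that all eigenvalues of $L\diag(\delta_i)$ equal $1$. Give follower $i$ the path $K^i_\lambda=\delta_iK_\lambda$, $\lambda\in\Lambda_+$, where $K$ is the $j$th path. The network matrix is then
\[
tI+(L\diag(\delta_i))\otimes(P(\lambda)K_\lambda(t)).
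\]
Its determinant is $\det(tI+P(\lambda)K_\lambda(t))^N$. Thus it is uniformly nonsingular on $\Pc_j$, and Lemmas \ref{lem1} and \ref{lem2} apply with $\gamma$ small.
\end{proof}

\begin{rem}
The real normalization \eqref{ehat} makes the diagonal entries of $L$ equal to $1$. The additional complex normalization by $\delta_i$ makes its eigenvalues equal to $1$, as they are for an acyclic digraph. Real filters can implement it because the exosystem frequencies are nonzero.
\end{rem}

\subsection{The Lower Bound}
The proof has two parts. A suitable choice of the kernels of the frequency responses defeats the first group of candidates. The remaining ones must cover a product of unitary groups, and we apply the cup-length argument of Lusternik--Schnirelmann theory \cite{cornea2003}.

\begin{proof}[Proof of necessity in Theorem \ref{thm1}]
\emph{Step 1: the uncertainty set.} Let each $G_\lambda$, $\lambda\in\Lambda_+$, range over the $p\times m$ matrices with orthonormal rows. With the realization of \eqref{interp}, take followers of order $2km+p$ given by
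\[
\dot x_i'=A'x_i'+B'u_i,\quad \dot\zeta_i=-\zeta_i+E_i'v,\quad y_i=C'x_i'+\zeta_i .
\]

We treat both cases together. In (a), there is $\nu=1$ \emph{unit}, which consists of $N'=N$ identical followers. In (b), there are $\nu=N$ units of $N'=1$ follower each. The units are decoupled, and their parameters can be chosen independently. Suppose $M$ candidates suffice. We must show that $M\ge\nu n_*+1$.

Fix a candidate and a unit, and put $\mathbf{Q}=I_{N'}\otimes Q$. Subtracting the solution with $E'_i=0$ removes the signals $v$ and $y_0$ from the controller input. The states $x_i'$ are obtained from $u$ by a fixed stable filter, a copy of which can be included in the controller. We may therefore regard the controller as having the inputs $\tilde y=\mathbf{Q}u$ and $\zeta$.

Take a left coprime factorization of this controller over the stable rational matrices \cite{vidyasagar1985}, and write it as
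\[
R_uu+R_y\tilde y+R_\zeta\zeta=0,\qquad R_u(\infty)=I .
\]
Define
\[
\Delta=R_u+R_y\mathbf{Q},\qquad T_\lambda=\mathbf{Q}(\lambda)\Delta(\lambda)^{-1}R_\zeta(\lambda).
\]
If the candidate regulates, then $\Delta$ is nonsingular on $\Cp$ by internal stability. Moreover, $\tilde y+\zeta\to0$, and $\zeta$ can contain $e^{\lambda t}$ with any complex amplitude. Hence $T_\lambda=I$.

Let $O_j$ be the set of parameters for which, under candidate $j$ and in every unit, $\Delta$ is nonsingular on $\Cp$ and $|T_\lambda-I|<1$ for all $\lambda\in\Lambda_+$. These sets are open, and they cover the parameter space.

\emph{Step 2: choice of the kernels.} Let $Z=I_{N'}\otimes Z_\lambda$, where the columns of $Z_\lambda$ form an orthonormal basis of $\ker G_\lambda$. Define the square matrix
\[
\Omega=[R_u(\lambda)Z,\ R_\zeta(\lambda)].
\]
Since $\mathbf{Q}(\lambda)Z=0$, we have $R_u(\lambda)Z=\Delta(\lambda)Z$. Hence, on $O_j$,
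\begin{align}\label{key}
\begin{bmatrix}Z^*\\ \mathbf{Q}(\lambda)\end{bmatrix}\Delta(\lambda)^{-1}\Omega=\begin{bmatrix}I&*\\0&T_\lambda\end{bmatrix},
\end{align}
and in particular $\det\Omega\ne0$.

By Laplace expansion, $\det\Omega$ is a form of degree $N'$ in the Pl\"ucker coordinates of $\ker G_\lambda$. Multiply these determinants over all units and all $\lambda\in\Lambda_+$. For each candidate, this gives a homogeneous form on the product of $\nu k$ Grassmannians in its Segre--Pl\"ucker embedding. That product is a complex projective variety of dimension
\[
n_1=\nu kp(m-p).
\]
By the projective dimension theorem, any $n_1$ or fewer of these forms have a common zero.

Fix the kernels at a common zero of the first $\min(M,n_1)$ forms, and fix their bases. If $m=p$, there is nothing to fix. The parameters with these kernels are $G_\lambda=U_\lambda G_\lambda^\circ$, with a fixed $G^\circ_\lambda$ and an arbitrary $U_\lambda\in U(p)$ in each unit. They form a copy $\mathcal{U}$ of $U(p)^{\nu k}$, which is disjoint from the first $\min(M,n_1)$ sets $O_j$. Thus $M>n_1$, and the other $M-n_1$ sets cover $\mathcal{U}$.

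\emph{Step 3: the covering of $\mathcal{U}$.} On a nonempty set $O_j\cap\mathcal{U}$, equation \eqref{key} reads
\[
\begin{bmatrix}I&0\\0&I_{N'}\otimes U_\lambda\end{bmatrix}
\begin{bmatrix}Z^*\\ I_{N'}\otimes G^\circ_\lambda\end{bmatrix}
=\begin{bmatrix}I&*\\0&T_\lambda\end{bmatrix}\Omega^{-1}\Delta(\lambda).
\]
The second factor on the left and $\Omega$ are constant and nonsingular. The triangular factor is joined to $I$ by a straight line of nonsingular matrices. The factor $\Delta(\lambda)$ is joined to $I$ by $\Delta(\lambda+s)$, $0\le s\le\infty$. Hence the map $\bd(I,I_{N'}\otimes U_\lambda)$ from $O_j\cap\mathcal{U}$ into $GL(N'm,\mathbb{C})$ is homotopic to a constant.

The closed form $\operatorname{tr}\big((g^{-1}dg)^{2l-1}\big)$ on $GL(N'm,\mathbb{C})$ pulls back under this map to
\[
N'\operatorname{tr}\big((U_\lambda^{-1}dU_\lambda)^{2l-1}\big),\qquad l\in[p].
\]
Taking all units and all $\lambda\in\Lambda_+$, we obtain $\nu kp$ cohomology classes of $\mathcal{U}$, each of which restricts to zero on every $O_j\cap\mathcal{U}$.

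The complex cohomology of $U(p)$ is the exterior algebra on the $p$ classes above. By the K\"unneth formula, the product of all $\nu kp$ classes is therefore nonzero. On the other hand, suppose $r\le\nu kp$ of the open sets cover $\mathcal{U}$. Lift $r$ of the classes to the groups $H^*(\mathcal{U},O_j\cap\mathcal{U})$, one to each. Their product comes from $H^*(\mathcal{U},\mathcal{U})=0$, a contradiction. Thus $M-n_1\ge\nu kp+1$, which gives $M\ge\nu n_*+1$.
\end{proof}

\begin{rem}
Assumption \ref{a1} separates regulation from local stabilization. Consider a compact set of possibly unstable triples that satisfy the nonresonance condition, and suppose each is stabilized by one of $M_s$ state feedback gains. Cover the set by $M_s$ compact pieces, each stabilized by one gain. State feedback preserves nonresonance, so Theorem \ref{thm1}(a) applies to each piece, and $M_s(n_*+1)$ candidates suffice. Thus regulation and cooperation add at most $\log_2(n_*+1)$ bits to the cost of stabilizing one follower.
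\end{rem}

\begin{rem}
With error feedback, no bound in terms of dimensions survives if Assumption \ref{a1} is dropped. Take $N=1$ and the plants
\[
g\,\frac{s-1-\delta}{(s-1)(s+1)},\qquad g\in[2M+1].
\]
If $M$ candidates suffice, one of them stabilizes three of these plants. Its loop gain for $g=1$ omits three of the values $-1/g$ in the open right half plane. It also has a pole at $1$ and a zero at $1+\delta$. As $\delta\to0$, this contradicts Montel's normality theorem. The plants $g(s-1-\delta)/(s+1)^2$, with $S=1$, give the same conclusion when Assumption \ref{a2} is dropped.
\end{rem}

\section{Networks of Unknown Size}\label{sec4}
The candidates of Section \ref{sec3} use the digraph or its size. We now suppose that only $\rho$ is known.

\subsection{Relative Outputs Only}
In this subsection, a candidate is a single proper LTI controller from $\hat e_i$ to $u_i$, of any order, which every follower uses. Let $M_\rho$ be the answer to Problem \ref{p1} for identical followers and all digraphs in $\Gr$. Put
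\[
\varphi=\arcsin\rho,\qquad \beta=1-\varphi/\pi .
\]

\begin{thm}\label{thm2}
Under Assumption \ref{a2}, for $0\le\rho<1$,
\begin{align}\label{bounds}
1\le\frac{M_\rho}{2^{pk_0}\beta^{-pk}}\le(pm\kappa+1)(6p^2k^2+1).
\end{align}
\end{thm}

All eigenvalues $\mu$ of $L$ lie in the disc $|\mu-1|\le\rho$, on which $|\arg\mu|\le\varphi$. The upper bound combines the graded gains of Fisher and Fuller \cite{fisher1958} with a random covering argument in the style of Rogers \cite{rogers1957}. The lower bound shows that controllers of any order can do no better, apart from the polynomial factor.

\begin{proof}[Proof of the upper bound]
Put $\Sigma_R=\diag(R^{-1},\dots,R^{-p})$ and $G_\lambda=P(\lambda)$. We use the paths
\[
K_\lambda(t)=(1-t)X\Theta_\lambda\Sigma_R,
\]
where $X\in\mathbb{R}^{m\times p}$ and $\Theta_\lambda=\diag(\theta_{\lambda l})$ is unitary. Suppose all eigenvalues of all $G_\lambda X\Theta_\lambda\Sigma_R$ are nonzero, with arguments less than $\pi-\varphi$ in modulus. Then $tI+\mu G_\lambda K_\lambda(t)$ is nonsingular for $t\in[0,1]$ and $|\mu-1|\le\rho$.

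The determinant of \eqref{char} is $\prod_{\mu\in\sigma(L)}\det(dI+\mu PV)$. By compactness and Lemmas \ref{lem1} and \ref{lem2}, it is therefore enough to find a list of choices $(X,(\Theta_\lambda))$ such that each plant in $\Pc$ meets the eigenvalue condition for one of them.

The tuples $(G_\lambda)$ of rank $p$ form a semialgebraic set of real dimension $n_0=pm\kappa$. Call $X$ bad for a tuple if some leading principal minor of some $G_\lambda X$ vanishes. For each tuple, the bad $X$ form a proper algebraic subset of $\mathbb{R}^{m\times p}$. The lists $(X_0,\dots,X_{n_0})$ whose members are all bad for one tuple thus form a set of dimension at most
\[
n_0+(n_0+1)(mp-1)<(n_0+1)mp .
\]
Choose a list outside this set. By compactness, each plant in $\Pc$ has an $X$ in the list for which the leading minors $m_{\lambda l}$ of $G_\lambda X$ are uniformly bounded away from zero. Set $m_{\lambda0}=1$.

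The $l$th elementary symmetric function of the eigenvalues of $G_\lambda X\Theta_\lambda\Sigma_R$ is
\[
R^{-l(l+1)/2}\big(\theta_{\lambda1}\cdots\theta_{\lambda l}\,m_{\lambda l}+O(1/R)\big).
\]
Rescale the variable of the characteristic polynomial by $R^{-l}$ and apply Rouch\'e's theorem. The eigenvalues are then seen to be
\[
R^{-l}\big(\theta_{\lambda l}\,m_{\lambda l}/m_{\lambda,l-1}+o(1)\big),\qquad l\in[p],
\]
uniformly as $R\to\infty$.

For $\lambda=0$, one of the $2^p$ sign matrices makes all leading terms positive. For the nonzero frequencies, it remains to cover the torus $(\mathbb{R}/\mathbb{Z})^r$, $r=pk\ge1$, by closed cubes of side less than $\beta$. The center of each cube gives one choice of the phases.

Take the grid with $8r$ points on each circle. Take independent uniformly distributed cubes of side $\beta(1-\frac1{2r})$, each of which has volume at least $\beta^r/2$. By the union bound, $\lfloor2r\ln(8r)\beta^{-r}\rfloor+1$ such cubes cover the grid with positive probability. This number is at most $(6r^2+1)\beta^{-r}$. After their sides are enlarged by $\frac1{8r}$, the cubes cover the torus. The sides remain less than $\beta$, since $\beta>1/2$.

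Multiplying the numbers of choices and taking $R$ large proves the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Step 1: the uncertainty sets.} For an integer $R\ge2$, put $\delta=R^{-p^2-1}$. For $\lambda\in\sigma(S)$ with $\operatorname{Im}\lambda\ge0$, let
\[
G_\lambda=X_\lambda\Theta_\lambda\Sigma_RY_\lambda\in\mathbb{C}^{p\times p}.
\]
Here $\Theta_\lambda$ is diagonal and unitary, and $x_\lambda=(X_\lambda,Y_\lambda)$ lies in the closed Euclidean ball $\mathcal{B}_0$ of radius $1/2$ about $(I,I)$. For $\lambda=0$, all these matrices are real. With $Q$ from \eqref{interp}, the plants
\[
P=[gQ,\ 0],\qquad g(s)=\prod_{\lambda\in\sigma(S)}\frac{s-\lambda-\delta}{s+1},
\]
form an uncertainty set $\Pc_R$. Suppose $M$ candidates, which may depend on $R$, suffice for each $\Pc_R$.

Say that a candidate \emph{accepts} $P$ if it regulates on every digraph in $\Gr$. Every $P$ is accepted by some candidate. Otherwise, we could join at the leader $M$ digraphs, one defeating each candidate, and obtain a digraph in $\Gr$ that defeats them all. We may also assume that each candidate accepts some plant, by replacing the others with duplicates.

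Write a candidate as $u_i=-VD^{-1}\hat e_i$, with a real right coprime factorization. Suppose it accepts $P$. The case $N=1$ shows that $D+PV$ is nonsingular on $\Cp$. It also shows that the sensitivity $D(D+PV)^{-1}$ vanishes on $\sigma(S)$, so $D(\lambda)=0$.

Directed rings with follower weight $\rho'\le\rho$ and leader weight $1-\rho'$ have the eigenvalues $1-\rho'e^{2\pi\mathbf{i}l/N}$. These are dense in the disc $|\mu-1|\le\rho$. Having a closed-loop pole in the open right half plane is an open condition on $\mu$. Hence
\begin{align}\label{nozero}
\det(D+\mu PV)(s)\ne0\quad\text{for }\operatorname{Re}s>0,\ |\mu-1|\le\rho .
\end{align}

\emph{Step 2: expansion of the determinant.} Fix a candidate and $\lambda$, and drop the subscript $\lambda$ from the parameters. Let $s$ range over the segment $[\lambda,\lambda+\delta]$. Let $\tilde V$ be $g$ times the first $p$ rows of $V$, so that $PV=Q\tilde V$. The $2p\times p$ matrix formed by stacking $D$ and $\tilde V$ has rank $p$ on the segment.

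By the Cauchy--Binet formula, for any $p\times p$ matrix $\Gamma$,
\[
\det(D+\Gamma\tilde V)=\sum_{r=0}^p\ \sum_{|I|=|J|=r}c_{IJ}(s)\det\Gamma_{IJ},
\]
where the $c_{IJ}$ are, up to sign, the maximal minors of the stacked matrix. Define
\[
b_r(s)=R^{-r(r+1)/2}\Big(\sum_{|I|=|J|=r}|c_{IJ}(s)|^2\Big)^{1/2},\qquad \bar b=\max_rb_r .
\]

The sums of squares in this definition are the coefficients of $\det(D^*D+z\tilde V^*\tilde V)$. By simultaneous diagonalization, this is a nonzero polynomial in $z$ whose roots are real and nonpositive. Newton's inequalities therefore give
\begin{align}\label{logc}
b_r^2\ge R\,b_{r-1}b_{r+1},
\end{align}
and no $b_r$ vanishes between two nonzero terms. At $s=\lambda$, only $b_p$ is nonzero, because $D=0$. At $s=\lambda+\delta$, only $b_0$ is nonzero, because $g=0$.

Define polynomials in $x=(X,Y)$ by
\[
h_r(s;x)=R^{-r(r+1)/2}\sum_{|I|=|J|=r}c_{IJ}(s)\det X_{I[r]}\det Y_{[r]J}.
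\]
The products of minors in this sum are linearly independent. Hence, on any fixed ball, the $L^2$ norm $\|h_r\|$ is comparable to $b_r$, with constants that depend only on the ball.

The leading $r\times r$ minor of $\Sigma_R$ exceeds its other $r\times r$ minors by a factor of at least $R$. Also, $Q(s)=G_\lambda+O(\delta)$ on the segment, and $\delta R^{p(p+1)/2}\le1/R$. Expanding the minors of $G_\lambda$ therefore gives
\begin{align}\label{expand}
\det(D+\mu PV)=\sum_{r=0}^p\mu^r\theta_1\cdots\theta_r\,h_r(s;x)+O(\bar b/R).
\end{align}
This holds uniformly for $|\mu|\le2$, in $s$, in the plant, and in the candidate.

\emph{Step 3: isolating one phase.} Fix a candidate index, an eigenvalue $\lambda$, an integer $l\in[p]$ and a closed ball $\mathcal{B}\subset\mathcal{B}_0$. Put $c=\cos\varphi$ if $\lambda\neq0$, and $c=1/2$ if $\lambda=0$. By the intermediate value theorem, there is an interior point $s_R$ of the segment at which
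\[
\sum_{r<l}\|h_r\|=c\sum_{r\ge l}\|h_r\|,
\]
where the norms are taken over $\mathcal{B}$.

Both sums are then comparable to $\bar b$. By \eqref{logc}, a term $b_r$ whose index lies strictly between those of two nonzero terms is at least $\sqrt R$ times the smaller of them. For large $R$, the largest $b_r$ with $r<l$ and the largest with $r\ge l$ must therefore be adjacent. Thus $b_{l-1}$ and $b_l$ are comparable to $\bar b$, and \eqref{logc} makes all other terms $O(\bar b/R)$.

Along a subsequence of $R$, the polynomials $h_{l-1}/\bar b$ and $h_l/\bar b$ at $s_R$ converge to polynomials $h^-$ and $h^+$ with $\|h^-\|=c\|h^+\|>0$. By \eqref{expand},
\begin{align}\label{limit}
\frac{\det(D+\mu PV)(s_R)}{\bar b(s_R)}\to\mu^{l-1}\theta_1\cdots\theta_{l-1}\big(h^-(x)+\mu\theta_lh^+(x)\big)
\end{align}
uniformly.

If $\lambda=0$, shrink $\mathcal{B}$ to a closed ball on which $|h^-|<|h^+|$.

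If $\lambda\ne0$ and $\rho>0$, fix $\gamma\in(0,\varphi)$. The interior of $\mathcal{B}$ with the complex hypersurface $h^+=0$ removed is connected and has full measure. Since $|h^-|^2-c^2|h^+|^2$ has integral zero, it vanishes somewhere in this set. The arc $|\mu|=\cos\varphi$, $|\arg\mu|<\varphi$ lies in the open disc $|\mu-1|<\rho$. We can thus shrink $\mathcal{B}$ to a closed ball on which $h^+\ne0$ and on which the arc
\begin{align}\label{arc}
|\mu|=|h^-(x)/h^+(x)|,\qquad|\arg\mu|\le\varphi-\gamma
\end{align}
lies in that open disc.

Repeat this step for each candidate index and each $l$, passing each time to a smaller ball and a further subsequence. Do so for each $\lambda$, omitting the nonzero eigenvalues if $\rho=0$. Finally, fix each $x_\lambda$ in its last ball, and fix a large $R$ in the last subsequence.

\emph{Step 4: counting.} Choose all entries $\theta_{\lambda l}$ independently and uniformly, from the unit circle for $\lambda\ne0$ and from $\{\pm1\}$ for $\lambda=0$. Suppose a given candidate accepts the resulting plant.

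For $\lambda\ne0$ and $\rho>0$, the root $-h^-/(\theta_lh^+)$ of the limit in \eqref{limit} cannot lie on the arc \eqref{arc}. Otherwise, Rouch\'e's theorem would give a zero of $\det(D+\mu PV)(s_R)$ in the open disc, contrary to \eqref{nozero}. Hence each $\theta_{\lambda l}$ avoids a fixed arc of length $2(\varphi-\gamma)$.

For $\lambda=0$, the real function $\det(D+PV)$ has no zero on $[0,\delta]$. Its sign at $s_R$ is therefore that of $\det D(\delta)$, which does not depend on the plant. By \eqref{limit} with $\mu=1$, this sign is also that of $\theta_1\cdots\theta_lh^+(x)$. As $l$ runs through $[p]$, these conditions determine $\Theta_0$.

Each candidate thus accepts with probability at most
\[
2^{-pk_0}\Big(1-\frac{\varphi-\gamma}{\pi}\Big)^{pk},
\]
or at most $2^{-pk_0}$ if $\rho=0$. The $M$ probabilities sum to at least $1$. Letting $\gamma\to0$ completes the proof.
\end{proof}

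\subsection{Followers That Measure Their Own Outputs}
The factor $\beta^{-pk}$ arises because the unknown phases of the follower and of the network enter the same loop. A local measurement separates them. As in the distributed observer approach, we use a local tracking loop and a network loop, but no controller state is exchanged.

\begin{thm}\label{thm3}
Let Assumption \ref{a2} hold with $0\notin\sigma(S)$, and let $\rho<1$. For every uncertainty set $\Pc$, there are $n_*+1$ LTI controllers with inputs $(y_i,\hat e_i)$, and an assignment of one of them to each triple in $\Pc$, with the following property. Any number of possibly nonidentical followers from $\Pc$, over any digraph in $\Gr$, are regulated when each uses its assigned controller. For some $\Pc$, no $n_*$ controllers have this property.
\end{thm}
\begin{proof}
The last statement is Theorem \ref{thm1}(a) with $N=1$.

For the first, take the candidates $V^jd_j^{-1}$ and the compact sets $\Pc_j$ from the proof of that case. A follower in $\Pc_j$ applies
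\[
u_i=-V^jd_j^{-1}(y_i-\hat y_i),
\]
where $\hat y_i$ is a new input. The resulting system from $\hat y_i$ to $y_i$ is internally stable. Its transfer matrix $T_i$ satisfies $T_i(\lambda)=I$ on $\sigma(S)$, because $d_j(\lambda)=0$. These systems form a finite union of uncertainty sets with $p$ inputs.

Fix $\rho'\in(\rho,1)$. Apply Lemma \ref{lem2} to these systems, with the single path $K_\lambda(t)=(1-t)I_p$ and $3\gamma<1-\rho'$. Put $\hat y_i=-Vd^{-1}\hat e_i$.

For any digraph in $\Gr$, the vector $w=(\rho'I-W)^{-1}\mathbf{1}$ is positive, and $Ww\le\rho'w$. In the norm $\max_i|\xi_i|/w_i$ on vectors $\xi=(\xi_1,\dots,\xi_N)\in\mathbb{C}^{Np}$, the matrix $W\otimes I_p$ thus has norm at most $\rho'$. By \eqref{approx}, the matrix \eqref{char} for the systems $T_i$ is within $3\gamma$ of $I-(1-t)W\otimes I_p$ in this norm. It is therefore nonsingular, and Lemma \ref{lem1} applies.
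\end{proof}

To illustrate the counts, take the dimensions $m=8$ and $p=4$ of the example in \cite{lin2025}. Its internal model has order $40$, which corresponds to five sinusoids, so we take $k=5$ and $k_0=0$. TABLE \ref{tab1} lists the results for stable followers. In the first row, seven bits determine a regulator for the whole network, whatever the order of the followers.

\begin{table}[!ht]
\caption{Least Number of Candidates for $m=8$, $p=4$, $k=5$}\label{tab1}
\centering
\begin{tabular}{|l|c|c|}\hline
Setting & Result & Candidates\\ \hline
Identical, given digraph & Theorem \ref{thm1}(a) & $101$\\ \hline
Nonidentical, $N=5$ & Theorem \ref{thm1}(b) & $501$\\ \hline
Any $N$, only $\hat e_i$, $\rho=0.9$ & Theorem \ref{thm2} & more than $6700$\\ \hline
Any $N$, $y_i$ and $\hat e_i$ & Theorem \ref{thm3} & $101$ per follower\\ \hline
\end{tabular}
\end{table}

\section{Selecting a Candidate from Data}\label{sec5}
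In Theorems \ref{thm1}(a) and \ref{thm3}, the margins depend only on the matrices $P(\lambda)$. They are Lipschitz in these matrices, with constant $\bar K=\max_{j,\lambda,t}|K_\lambda(t)|$, where $K$ is the $j$th path. Suppose a follower estimates each $P(\lambda)$ with error at most $c/(4\bar K)$ and selects the largest estimated margin. The true margin of the selected index is then at least $c/2$, so the index is valid. In Theorem \ref{thm1}(a), one follower can do this and pass $\lceil\log_2(n_*+1)\rceil$ bits to the others.

Estimation can also be avoided. Algorithm \ref{alg1} uses a falsification test in the spirit of \cite{fu1986}. It requires synchronized windows and a one-bit alarm that reaches all followers. It needs no probing signal, no rank condition on the data, and no measurement of $x_i$ or $v$.

\begin{algorithm}
\caption{Selection by Falsification}\label{alg1}
\begin{algorithmic}[1]
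\State $j\leftarrow1$
\Loop
\State All followers start candidate $j$ from zero controller state.
\State Follower $i$ computes $\mathcal{E}_i(h)=\int|\hat e_i|^2dt$ over consecutive windows $h=1,2,\dots$ of length $T$.
\State Follower $i$ raises the alarm if $\mathcal{E}_i(h+1)>\mathcal{E}_i(h)/2$.
\State On the first alarm, $j\leftarrow j+1$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm4}
Take the $M$ candidates constructed in Theorem \ref{thm1}(a) or (b). There is a $T>0$ such that, for every admissible system and all $E_i$, $F$ and initial states, Algorithm \ref{alg1} switches at most $M-1$ times and $e(t)\to0$ exponentially. If $S$ is semisimple, all states are bounded.
\end{thm}
\begin{proof}
Call $j$ good for a system if its $j$th margin is at least $c/2$. Every admissible system has a good index. The closed-loop characteristic polynomials $\chi$ of all good pairs form a finite union of compact sets of monic Hurwitz polynomials.

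Under a good candidate, each component $f$ of $\hat e$ satisfies $\chi(\frac d{dt})f=0$. Let $\xi$ be the initial data of this equation at the start of a window, which we take as time $0$. By compactness, there are uniform positive constants such that
\[
\int_0^1f^2dt\ge c_1|\xi|^2,\qquad\int_T^\infty f^2dt\le c_2e^{-c_3T}|\xi|^2 .
\]
For large $T$, a good candidate therefore never raises the alarm. Hence there are at most $M-1$ switches.

After the last switch, the window energies decay geometrically. The signal $\hat e$ lies in a finite-dimensional shift-invariant space of analytic functions, on which all norms are equivalent. Thus $\hat e$, and hence $e$, decays exponentially.

The controller is then driven by an exponentially decaying signal. Its only modes in $\Cp$ are the roots of $\alpha$, which are simple if $S$ is semisimple. Since the followers are stable, the last statement follows.
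\end{proof}

\begin{rem}
Theorem \ref{thm4} concerns the actual trajectory. A nonstabilizing candidate may be retained as long as its unstable modes do not appear in $\hat e$. On the other hand, consider any deterministic procedure that tries LTI laws, learns only whether each one regulates, and stops at one that does. The laws it tries after successive failures form a list as in Problem \ref{p1}. In the worst case, it therefore needs at least as many trials as Theorem \ref{thm1} states.
\end{rem}

\section{Conclusions}\label{sec6}
We have studied how much must be learned before an LTI cooperative regulator can be installed for stable followers from a compact uncertainty set. For exosystems with nonzero imaginary eigenvalues, the least number of candidates is exactly $kp(m-p+1)+1$ for identical followers over a given digraph, and $Nkp(m-p+1)+1$ for nonidentical followers. With a common controller that uses only relative outputs, cycles in networks of unknown size cause exponential growth, and we have found its exact base. Measuring each follower's own output restores the linear count per follower.

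The polynomial gap in \eqref{bounds} remains open. So does the number of candidates needed when a convergence rate is prescribed.

\end{document}
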